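\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\poly}{poly}

\title{List and Certificate Complexities of Continuous Adaptive Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
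An algorithm that makes $k$ non-adaptive statistical queries can be made replicable with a list of size $k+1$, or with a certificate of $\lceil\log(k/\delta)\rceil$ bits. The known bounds for adaptive queries are exponentially larger. We show that this gap is caused by branching. If each query depends on the earlier answers in a Lipschitz way, then both non-adaptive bounds hold exactly. Although such an algorithm may amplify sampling noise exponentially, our simulation needs only quasi-polynomial time and samples, over any domain. Polynomially many samples suffice when examples have polynomial length. Polynomial lists remain possible when the Lipschitz constant is exponential. We complement these algorithms with matching lower bounds on the list size.
\end{abstract}

\section{Introduction}

A conclusion drawn from data is convincing when a second group, working with its own data, reaches the same conclusion. Learning algorithms cannot promise this in the strict sense. Even the bias of one coin cannot be estimated so that, whatever the bias, almost all runs return the same number. Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV23} proposed two measures of how close one can come. The \emph{list complexity} of an algorithm is the number of outputs that account for almost all of its runs. Its \emph{certificate complexity} is the number of random bits that the runs must share in order to agree.

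They proved that $k$ non-adaptive statistical queries can be answered with list complexity $k+1$, which is optimal, and with certificate complexity $\lceil\log(k/\delta)\rceil$, where $\delta$ is the failure probability. For $k$ adaptive queries their bounds are $2^k$ and about $k\log(k/\delta)$. They asked whether the exponential gap is necessary, and how adaptivity trades against the list, certificate and sample complexities. This matters because most learning algorithms are adaptive. Gradient descent, for example, chooses where to query the gradient from the gradients it has already seen.

The difficulty is easy to illustrate. Suppose that changing one answer by $\eta$ changes the mean of the next query by $2\eta$. If we round the answers as they arrive, any of them may fall on a rounding boundary. The runs then split into two groups, the groups drift apart, and each can meet a boundary of its own. The list grows exponentially. If instead we round only at the end, the list has size $k+1$, but the sampling error has been multiplied by $2^k$, so we need exponentially many samples. Theorem~\ref{thm:online} shows that no rule for rounding answers as they arrive escapes this dilemma.

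We show that a simulator that may rerun the algorithm does escape it, provided that the algorithm uses its answers continuously.

\subsection{Our Results}

We consider the task of producing a \emph{transcript} of a statistical query algorithm $A$, that is, a sequence of answers each of which is within the tolerance $\tau$ of the query it answers. A replicable transcript gives a replicable output of $A$.

\paragraph{Lipschitz algorithms.}
Suppose that $A$ makes $k$ queries in $T$ rounds, and that the mean of each query is a $\Lambda$-Lipschitz function of the earlier answers. Our main result (Theorem~\ref{thm:main}) is an explicit simulation of $A$ with list complexity $k+1$ and sample complexity
\[
(2k\Lambda)^{O(\log 2T)}\cdot\frac{\log(2/\delta)}{\tau^2}.
\]
With a further factor $1/\delta^2$ we obtain certificate complexity $\lceil\log(k/\delta)\rceil$. These are exactly the list and certificate bounds of the non-adaptive case. The exponent is logarithmic in $T$, whereas rounding at the end gives an exponent linear in $T$. Over a finite domain $X$, the same list size is achieved with $\poly(k,\Lambda,1/\tau,\log|X|)\log(2/\delta)$ samples (Theorem~\ref{thm:finite}).

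\paragraph{Continuous algorithms.}
Much less than a Lipschitz bound is needed. Suppose only that moving the answers by $2^{-b}$ moves the mean of each query by at most $\tau/2$. Then list complexity $O(k(b+\log k))$ is achieved with time and samples quasi-polynomial in $k$ and $b$ (Theorem~\ref{thm:continuous}). Section~\ref{sec:apps} draws consequences for gradient descent and for randomized search problems.

\paragraph{Impossibility results.}
If $A$ may also branch on its answers, it becomes a tree. For every tree with $M$ query nodes, the worst-case list complexity is exactly $M+1$ (Theorem~\ref{thm:tree}). A path gives $k+1$, and a complete binary tree of depth $k$ gives $2^k$. So the exponential gap is necessary for simulating general algorithms, and it vanishes without branching.

Two limitations should be noted. We do not know whether polynomially many samples suffice over arbitrary domains. Also, the lower bounds concern simulating a given algorithm. They do not exclude that a concept class learned by a branching algorithm has another learner with a short list.

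\paragraph{The main idea.}
A rounding map is flat away from its jumps, so it erases noise unless its argument is near a jump. Suppose that we already have a simulator with a long list. We attach each member of that list to its own set of jumps and run $A$ once more. If some query lands near a jump, we abandon the run and return the transcript attached to that jump. Otherwise no noise has been amplified, and we can round the run itself. Each query is near at most one jump, so the new list has size $k+1$.

The old list changes with the distribution, so jumps must appear and disappear gradually. We therefore average several rounding maps, with weights that vary continuously. The answers then move continuously too, and this is where the continuity of $A$ is used. Simulating the two halves of $A$ one after the other squares the list, and the reduction restores it. This gives a recursion of depth $\log T$.

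\section{Prior and Related Work}

Replicable learning with shared randomness was defined by Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS22}, who answer each statistical query by rounding with a fresh random shift. List replicability was introduced in~\cite{DPVV23} and by Chase, Moran and Yehudayoff~\cite{CMY23}. The corresponding notions for randomized algorithms are multi-pseudodeterminism~\cite{Gol19} and influential bits~\cite{GL19}. Hopkins and Moran~\cite{HM25} showed that, for general tasks, certificate complexity is essentially the logarithm of list complexity.

The non-adaptive case is well understood. Rounding schemes with $d+1$ outcomes in dimension $d$ appear in~\cite{HK18,Gol19,VDP22}. Chen, Bastan, Pavan and Vinodchandran~\cite{CBPV26} determined the sample complexity of estimating $d$ coin biases for list sizes from $d+1$ to $2^d$, up to logarithmic factors.

For adaptive queries, the closest works are~\cite{DPVV23} and that of Hoza and Klivans~\cite{HK18}. The rounding of~\cite{HK18} leaves $(d+1)^T$ transcripts after $T$ rounds of $d$ queries. Banihashem et al.~\cite{BBE26} determine the sample cost of adaptive composition when shared randomness is unlimited. All three works commit to each answer before seeing the next round. Ahn et al.~\cite{AJJ22} bound the distance between the outputs of two runs of a convex optimization method. To our knowledge, no earlier work simulates general Lipschitz algorithms with polynomial lists and subexponentially many samples over arbitrary domains.

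Several of our ingredients are standard. Rounding with a common shift goes back to Saks and Zhou~\cite{SZ99}. Lemma~\ref{lem:labels} is a quantitative form of the usual coloring of a barycentric subdivision. Lemma~\ref{lem:extract}(2) is a random threshold argument like those of~\cite{ILPS22,HM25}. The first step of Theorem~\ref{thm:finite} is Newman's method of fixing a few random strings~\cite{New91}. The Poincar\'e--Miranda theorem was used for replicability lower bounds in~\cite{CMY23}. The new ingredient is the list reduction, Lemma~\ref{lem:reduce}. It turns a failure to round into a success, and in this respect resembles the compress-or-random arguments of catalytic computation~\cite{CLMP25}.

\section{Primary Lemmas}

This section treats an abstract problem in which samples play no role. Logarithms are in base $2$. We write $t_+=\max\{t,0\}$, $a_{<j}=(a_1,\dots,a_{j-1})$, and $\one_y$ for the unit mass at $y$. We will use the following elementary inequality for nonzero vectors:
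\begin{equation}\label{eq:normalize}
\left\lVert \frac{x}{\norm{x}_1}-\frac{x'}{\norm{x'}_1}\right\rVert_1\le \frac{2\norm{x-x'}_1}{\norm{x}_1}.
\end{equation}

\subsection{Systems and Selectors}

\begin{definition}
A \emph{shape} is a partition of $\{1,\dots,k\}$ into $T$ nonempty consecutive blocks, called \emph{rounds}. A \emph{system} of this shape is a tuple $g=(g_1,\dots,g_k)$ of functions $g_j:\R^{j-1}\to\R$, where $g_j$ depends only on the coordinates in earlier rounds. It is \emph{$\lambda$-Lipschitz} if every $g_j$ is $\lambda$-Lipschitz in the $\ell_\infty$ norm. An \emph{orbit} of $g$ is a point $a\in\R^k$ with $|a_j-g_j(a_{<j})|\le 1$ for all $j$. For two systems of the same shape, $\norm{g-g'}=\max_j\sup_a|g_j(a)-g'_j(a)|$.
\end{definition}

Throughout, $\lambda$ is a positive integer.

\begin{definition}
Let $\GG$ be a family of $\lambda$-Lipschitz systems of one shape. A \emph{$(K,S)$-selector} for $\GG$ assigns to every system $g'$ of that shape a probability distribution $\mu(g')$, supported on at most $K$ points of $\R^k$, so that for every $g\in\GG$:
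\begin{enumerate}
\item every point of $\supp\mu(g)$ is an orbit of $g$;
\item $\norm{\mu(g)-\mu(g')}_1\le S\norm{g-g'}$ for every system $g'$ of that shape.
\end{enumerate}
A selector \emph{for a shape} is a selector for the family of all $\lambda$-Lipschitz systems of that shape.
\end{definition}

The system $g'$ will record noisy evaluations of $g$, so it is not assumed to be Lipschitz.

\begin{lemma}\label{lem:base}
The shape with $k$ coordinates and one round has a $(k+1,2k)$-selector.
\end{lemma}

\begin{proof}
Here a system is a vector $v\in\R^k$. Let $\mu(v)$ be the distribution of $(\lfloor v_j+U\rfloor)_{j\le k}$, where $U$ is uniform in $[0,1)$. Each coordinate is within $1$ of $v_j$ and changes at most once as $U$ increases. So the support consists of at most $k+1$ orbits. Moreover $\Pr[\lfloor v_j+U\rfloor\ne\lfloor v'_j+U\rfloor]\le|v_j-v'_j|$, and a union bound gives property (2).
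\end{proof}

\begin{lemma}\label{lem:concat}
Cut a shape between two rounds. If the two parts have a $(K_1,S_1)$-selector $\mu_1$ and a $(K_2,S_2)$-selector $\mu_2$, then the whole shape has a $(K_1K_2,S_1+S_2)$-selector.
\end{lemma}

\begin{proof}
Let $\bar g$ be the first part of $g$. Let $g|a$ be the second part, with the coordinates of the first part fixed to $a$. Both are $\lambda$-Lipschitz if $g$ is. Let $\mu(g)$ be the distribution of $(a,c)$, where $a\sim\mu_1(\bar g)$ and then $c\sim\mu_2(g|a)$. The support bound and property (1) are immediate. Property (2) follows from
\[
\norm{\mu(g)-\mu(g')}_1\le\norm{\mu_1(\bar g)-\mu_1(\bar g')}_1+\E_{a\sim\mu_1(\bar g)}\norm{\mu_2(g|a)-\mu_2(g'|a)}_1. \qedhere
\]
\end{proof}

\subsection{A List Reduction Lemma}

We first place points of a distribution into $K$ numbered slots in a stable way. Slot $s$ holds a point $y_s$, and a number $u_s$ that falls to zero before that point changes. The weights $w_s$ use only slots with $u_s=1$.

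\begin{lemma}\label{lem:labels}
To every distribution $\mu$ supported on at most $K$ points of $\R^k$ one can assign points $y_1,\dots,y_K$, numbers $u_1,\dots,u_K\in[0,1]$ and a probability vector $w\in\R^K$ with the following properties.
\begin{enumerate}
\item If $u_s>0$ then $y_s\in\supp\mu$. If $w_s>0$ then $u_s=1$.
\item If $y',u',w'$ are assigned to $\mu'$ and $\xi=\norm{\mu-\mu'}_1$, then $\norm{w-w'}_1\le 8K\xi$, and $\norm{u_s\one_{y_s}-u'_s\one_{y'_s}}_1\le 2K^2\xi$ for every $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1\ge\dots\ge p_K\ge p_{K+1}=0$ be the masses of $\mu$, padded with zeros. Put $\gamma_s=p_s-p_{s+1}$ and $\theta=1/(2K^2)$. If $\gamma_s>0$, the set $Y_s$ of the $s$ heaviest points is well defined, and we let $y_s$ be its lexicographically first element. Otherwise let $y_s=0$. Define
\[
u_s=\min\{1,\gamma_s/\theta\},\qquad w_s=\frac{(\gamma_s-\theta)_+}{Z},\qquad Z=\sum_{s=1}^K(\gamma_s-\theta)_+ .
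\]
Since $\sum_s\gamma_s=p_1\ge 1/K$, we have $Z\ge 1/K-K\theta=1/(2K)$. Property (1) is immediate.

Sorting does not increase $\ell_1$ distance, so $\sum_s|p_s-p'_s|\le\xi$. Hence $|\gamma_s-\gamma'_s|\le\xi$ for each $s$, and $\sum_s|\gamma_s-\gamma'_s|\le2\xi$. By~\eqref{eq:normalize}, $\norm{w-w'}_1\le 4\xi/Z\le 8K\xi$.

Fix $s$. If $y_s=y'_s$, or if one of $\gamma_s,\gamma'_s$ is zero, then the remaining norm equals $|u_s-u'_s|\le\xi/\theta$. Otherwise $Y_s\neq Y'_s$, and we can pick $y\in Y_s\setminus Y'_s$ and $y'\in Y'_s\setminus Y_s$. Adding the inequalities $\mu(y)-\mu(y')\ge\gamma_s$ and $\mu'(y')-\mu'(y)\ge\gamma'_s$ gives $\gamma_s+\gamma'_s\le\xi$. So the norm is $u_s+u'_s\le\xi/\theta$.
\end{proof}

\begin{lemma}[List reduction]\label{lem:reduce}
Let $\GG$ be a family of $\lambda$-Lipschitz systems with $k$ coordinates that has a $(K,S)$-selector $\mu$, where $S\ge1$. Then $\GG$ has a $(k+1,S^*)$-selector $\mu^*$ with
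\[
S^*=300\,\lambda k\,(K+k+1)^2\,S .
\]
The distribution $\mu^*(g)$ is computed from $\mu(g)$ with $k$ evaluations of $g$ and $\poly(K,k)$ arithmetic operations.
\end{lemma}

\begin{proof}
Put $R=K+k+1$, $h=1/(2\lambda)$ and $\sigma=h/R$. Divide the grid $\sigma\Z$ into the \emph{classes} $C_s=s\sigma+h\Z$, for $s=1,\dots,R$. For $v\in\R$ define
\[
\rho_s(v)=\max\{c\in C_s: c\le v\}+\frac h2,\qquad
\beta_s(v)=\min\Big\{1,\Big(2-\frac{4\dist(v,C_s)}{\sigma}\Big)_+\Big\}.
\]
Thus $\rho_s$ is a rounding map that jumps at $C_s$, and $\beta_s$ detects that $v$ is near a jump. We use three facts.
\begin{itemize}
\item[(F1)] $|\rho_s(v)-v|\le h/2$, and $\beta_s$ is $(4/\sigma)$-Lipschitz.
\item[(F2)] For each $v$, at most one $s$ has $\beta_s(v)>0$, because this requires $\dist(v,C_s)<\sigma/2$.
\item[(F3)] If $\beta_s(v)<1$ and $|v-v'|\le\sigma/4$, then $\rho_s(v)=\rho_s(v')$, because $\dist(v,C_s)>\sigma/4$.
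\end{itemize}
Let $\mu^*(g)$ be the output distribution of Algorithm~\ref{alg:reduce}. Steps 1 and 2 are deterministic, so this distribution can be written down explicitly within the stated cost.

\begin{algorithm}[ht]
\caption{The experiment that defines $\mu^*(g)$}\label{alg:reduce}
\begin{enumerate}
\item Apply Lemma~\ref{lem:labels} to $\mu(g)$ to obtain $y_s,u_s,w_s$ for $s\le K$.
\item For $j=1,\dots,k$, set $v_j=g_j(a_{<j})$ and $a_j=\sum_{s\le K}w_s\,\rho_s(v_j)$.
\item For $j=1,\dots,k$: if $\beta_s(v_j)>0$ for some $s\le K$, then with probability $u_s\beta_s(v_j)$ stop and output $y_s$.
\item For $t=K+1,\dots,R$: with probability $1-\max_j\beta_t(v_j)$ stop and output $(\rho_t(v_1),\dots,\rho_t(v_k))$.
\end{enumerate}
\end{algorithm}

\paragraph{Support.}
Let $g$ be any system. Say that coordinate $j$ \emph{touches} class $s$ if $\beta_s(v_j)>0$. Suppose that $k_1$ coordinates touch a class $s\le K$ and $k_2$ coordinates touch a class $t>K$. By (F2), $k_1+k_2\le k$. Step 3 has at most $k_1$ possible outputs. One of the first $k_2+1$ classes tried in Step 4 is untouched, and the experiment cannot pass it. So the experiment always stops, and it has at most $k_1+k_2+1\le k+1$ possible outputs.

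\paragraph{Property (1).}
Let $g\in\GG$. An output of Step 3 lies in $\supp\mu(g)$, so it is an orbit. Let $z$ be an output of Step 4. By (F1), both $z_j$ and $a_j$ are within $h/2$ of $v_j$. Therefore
\[
|z_j-g_j(z_{<j})|\le|z_j-v_j|+|g_j(a_{<j})-g_j(z_{<j})|\le h/2+\lambda h\le 1 .
\]

\paragraph{Property (2).}
Let $g\in\GG$, let $g'$ be arbitrary, and mark the quantities computed from $g'$ with primes. Put $\eta=\norm{g-g'}$ and $\Delta=3KS\eta$. If $\Delta>\sigma/4$, then $24\lambda KRS\eta>1$, so $S^*\eta>2$ and there is nothing to prove. Assume that $\Delta\le\sigma/4$.

Steps 3 and 4 consist of $2k+1$ stages. Let $\nu_i(y)$ be the probability of stopping at stage $i$ with output $y$, given that the stage is reached. Let $J$ be the first stage at which $\nu_J$ or $\nu'_J$ has total mass $1$.

\begin{claim}
$|v_j-v'_j|\le\Delta$ for every $j\le\min\{J,k\}$.
\end{claim}

\begin{proof}[Proof of Claim]
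We use induction on $j$. Let $i<j$, and let $s$ satisfy $w_s>0$. Then $u_s=1$. Since $i<J$, stage $i$ does not stop with certainty, so $\beta_s(v_i)<1$. By the induction hypothesis and (F3), $\rho_s(v_i)=\rho_s(v'_i)$. As $w$ and $w'$ both sum to $1$, it follows that
\[
a_i-a'_i=\sum_{s\le K}(w_s-w'_s)\big(\rho_s(v'_i)-v'_i\big).
\]
By (F1) and Lemma~\ref{lem:labels}, $|a_i-a'_i|\le (h/2)\cdot 8KS\eta=2KS\eta/\lambda$. This bound does not grow with $i$. Since $g$ is $\lambda$-Lipschitz,
\[
|v_j-v'_j|\le|g_j(a_{<j})-g_j(a'_{<j})|+\eta\le 2KS\eta+\eta\le\Delta. \qedhere
\]
\end{proof}

We now compare the stages up to $J$. A stage $j$ of Step 3 has $\nu_j=\sum_{s\le K}\beta_s(v_j)\,u_s\one_{y_s}$. By (F2), at most two values of $s$ contribute to $\nu_j$ or $\nu'_j$, and $\sum_s\beta_s(v_j)\le1$. So Lemma~\ref{lem:labels}, the claim and (F1) give
\[
\norm{\nu_j-\nu'_j}_1\le 2K^2S\eta+8\Delta/\sigma=(2K^2+48\lambda KR)\,S\eta\le 50\lambda R^2S\eta .
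\]
Next consider a stage $i\le J$ of Step 4. Then $J>k$, so the claim covers every coordinate, and the total masses of $\nu_i$ and $\nu'_i$ differ by at most $4\Delta/\sigma$. If $\nu_i$ has positive mass, then by (F3) the two experiments propose the same output at this stage. Whether or not it does, $\norm{\nu_i-\nu'_i}_1$ equals the difference of the masses, so it obeys the same bound.

Couple the two experiments stage by stage, so that they first disagree at stage $i$ with probability at most $\norm{\nu_i-\nu'_i}_1$. If they agree through stage $J$, then both have stopped, with the same output. Hence
\[
\norm{\mu^*(g)-\mu^*(g')}_1\le 2(2k+1)\cdot50\lambda R^2S\eta\le S^*\eta. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:selector}
Every shape with $k$ coordinates and $T$ rounds has a $(k+1,S)$-selector with
\[
S=2k\,(2400\lambda k^5)^{\lceil\log T\rceil}.
\]
It is computed with at most $Q=k(k+2)^{\lceil\log T\rceil}$ evaluations of the system and $Q\cdot\poly(k)$ arithmetic operations.
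\end{theorem}

\begin{proof}
We use induction on $T$. The case $T=1$ is Lemma~\ref{lem:base}. For $T\ge2$, cut the shape after $\lceil T/2\rceil$ rounds, and let $S_0,Q_0$ be the claimed bounds with exponent $\lceil\log T\rceil-1$. Each part has fewer than $k$ coordinates, so each has a $(k,S_0)$-selector. Lemma~\ref{lem:concat} gives a $(k^2,2S_0)$-selector that uses at most $(k+1)Q_0$ evaluations. Since $k^2+k+1\le2k^2$, Lemma~\ref{lem:reduce} turns it into a $(k+1,2400\lambda k^5S_0)$-selector. This one uses at most $(k+1)Q_0+k\le(k+2)Q_0$ evaluations.
\end{proof}

\subsection{From Selectors to Lists and Certificates}

Suppose that we compute a selector using evaluations of $g\in\GG$ that have error at most $\eta$, reusing the stored value whenever an evaluation is repeated. The values received agree with a system $g'$ with $\norm{g-g'}\le\eta$, namely the one that equals $g$ everywhere else. So the computed distribution $\mu'$ is within $S\eta$ of $\mu(g)$.

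\begin{lemma}\label{lem:extract}
In this setting, let $\mu$ be a $(k+1,S)$-selector and let $0<\delta<1$.
\begin{enumerate}
\item If $S\eta<1/(k+1)$, then every heaviest point of $\mu'$ lies in $\supp\mu(g)$.
\item Let $\ell=\lceil\log(k/\delta)\rceil$ and $S\eta<2^{-\ell-1}$. For $r\in\{1,\dots,2^\ell\}$ put $q_r=(r-\frac12)2^{-\ell}$, and output the lexicographically first $y$ with $\mu'\{z:z\le y\}\ge q_r$. For at least a $1-\delta$ fraction of the $r$, the output is an orbit of $g$ that depends only on $g$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
A heaviest point of $\mu'$ has mass at least $1/(k+1)$, so it has positive mass under $\mu(g)$. This proves (1).

For (2), let $F(y)=\mu(g)\{z:z\le y\}$. Call $r$ good if $q_r$ is at distance at least $2^{-\ell-1}$ from every value of $F$. The function $F$ takes at most $k$ values in $(0,1)$, and each of them excludes at most one $r$. The values $0$ and $1$ exclude none. So at most $k\le\delta2^\ell$ of the $r$ are not good.

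For good $r$, let $y$ be the first point with $F(y)\ge q_r$. Then $y\in\supp\mu(g)$. Under $\mu(g)$, the set $\{z\le y\}$ has mass at least $q_r+2^{-\ell-1}$, and the set $\{z<y\}$ has mass at most $q_r-2^{-\ell-1}$. Hence $\mu'\{z<y\}<q_r<\mu'\{z\le y\}$, and the output is $y$.
\end{proof}

\section{Replicability of Adaptive Statistical Queries}

\subsection{Notions of Replicable Simulation}

We use the statistical query model of Kearns~\cite{Kea98}, with deterministic algorithms as in~\cite{DPVV23}. Fix a domain $X$, a family of distributions on $X$, and parameters $\tau,\delta\in(0,1)$. Below, $\DD$ ranges over this family. The map $\clip$ sends each coordinate to the nearest point of $[0,1]$.

\begin{definition}
An algorithm $A$ with $k$ statistical queries specifies, for each $j\le k$ and each vector $a\in[0,1]^{j-1}$ of earlier answers, a query $\phi_{j,a}:X\to[0,1]$. It has $T$ rounds if the queries form $T$ consecutive blocks and each depends only on the answers in earlier blocks. Write $g^\DD_j(a)=\E_{x\sim\DD}\,\phi_{j,a}(x)$. A \emph{$\tau$-transcript} for $\DD$ is a vector $a\in[0,1]^k$ with $|a_j-g^\DD_j(a_{<j})|\le\tau$ for all $j$.
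\end{definition}

\begin{definition}
Let $\Lambda$ and $b$ be positive integers. The algorithm $A$ is \emph{$\Lambda$-Lipschitz} if every $g^\DD_j$ is $\Lambda$-Lipschitz in the $\ell_\infty$ norm. It is \emph{$b$-continuous} if $\norm{a-a'}_\infty\le2^{-b}$ implies $|g^\DD_j(a)-g^\DD_j(a')|\le\tau/2$ for all $\DD$ and $j$.
\end{definition}

Only the means of the queries are constrained. A $\Lambda$-Lipschitz algorithm is $\lceil\log(2\Lambda/\tau)\rceil$-continuous.

\begin{definition}
Let $B$ be an algorithm that receives independent samples from $\DD$. It is a \emph{$K$-list replicable simulation} of $A$ if, for every $\DD$, there is a set of at most $K$ $\tau$-transcripts that contains its output with probability at least $1-\delta$. It is an \emph{$\ell$-certificate replicable simulation} if it also receives $r\in\{0,1\}^\ell$ and, for every $\DD$ and at least a $1-\delta$ fraction of the $r$, there is a $\tau$-transcript that it outputs with probability at least $1-\delta$.
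\end{definition}

If $A$ learns a concept class with tolerance $\tau$, then feeding it the simulated transcript gives a replicable PAC learner with the same parameters.

\subsection{Replicable Algorithms}

\begin{theorem}\label{thm:main}
Let $A$ be a $\Lambda$-Lipschitz algorithm with $k$ queries in $T$ rounds. Then $A$ has a $(k+1)$-list replicable simulation with sample complexity
\[
n=(2k\Lambda)^{O(\log 2T)}\,\tau^{-2}\log(2/\delta),
\]
and a $\lceil\log(k/\delta)\rceil$-certificate replicable simulation with sample complexity $n/\delta^2$. The numbers of arithmetic operations and of query evaluations obey the same bounds.
\end{theorem}

\begin{proof}
Consider the $\Lambda$-Lipschitz system
\begin{equation}\label{eq:scaled}
g_j(z)=\tau^{-1}\,g^\DD_j(\clip(\tau z)).
\end{equation}
If $z$ is an orbit of $g$, then $\clip(\tau z)$ is a $\tau$-transcript, because clipping does not increase the distance to a point of $[0,1]$.

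Take the selector of Theorem~\ref{thm:selector} with $\lambda=\Lambda$. Answer each of its at most $Q$ evaluations by an empirical mean over $O((\eta\tau)^{-2}\log(2Q/\delta))$ fresh samples. By Hoeffding's inequality, with probability at least $1-\delta$ all evaluations of $g$ have error at most $\eta$. Now apply Lemma~\ref{lem:extract}. For the list take $\eta=1/(2(k+1)S)$. For the certificate take $\eta=2^{-\ell-2}/S$, which is at least $\delta/(8kS)$.
\end{proof}

Exact arithmetic causes no difficulty. We may round each evaluation to a rational grid of spacing $\Theta(\eta)$. The lengths of the rational numbers then grow by a factor $\poly(k)$ per level of the recursion, so they stay quasi-polynomial.

A large Lipschitz constant can be exchanged for additional rounds. The idea is to compute a very precise answer by repeated doubling.

\begin{theorem}\label{thm:continuous}
Let $A$ be a $b$-continuous algorithm with $k$ queries, and let $k'=k(b+\lceil\log k\rceil)$. Then $A$ has a $(k'+1)$-list replicable simulation with sample complexity $n=(2k')^{O(\log 2k')}\tau^{-2}\log(2/\delta)$, and a $\lceil\log(k'/\delta)\rceil$-certificate replicable simulation with sample complexity $n/\delta^2$. The numbers of operations obey the same bounds.
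\end{theorem}

\begin{proof}
We first interpolate. For $a\in[0,1]^{j-1}$ and $U$ uniform in $[0,1)$, let $a^U_i=2^{-b}\lfloor 2^ba_i+U\rfloor$, and put $f_j(a)=\E_U\,g^\DD_j(a^U)$. By $b$-continuity, $|f_j-g^\DD_j|\le\tau/2$. As in Lemma~\ref{lem:base}, the vector $a^U$ takes at most $k$ values, and $\Pr[a^U\ne c^U]\le k2^b\norm{a-c}_\infty$. So $f_j(a)$ is the mean of a weighted average of at most $k$ queries of $A$, and $f_j$ is $k2^b$-Lipschitz.

Let $m=b+\lceil\log k\rceil$. Replace coordinate $j$ by $m$ consecutive coordinates $z_{j,1},\dots,z_{j,m}$, each forming its own round. Put $a_j(z)=\clip(\tau z_{j,m}/2^{m+1})$, and define a system with $k'=mk$ coordinates by
\[
G_{j,1}(z)=\frac4\tau\,f_j\big(a_1(z),\dots,a_{j-1}(z)\big),\qquad G_{j,i}(z)=2z_{j,i-1}\quad(2\le i\le m).
\]
The Lipschitz constant of $G_{j,1}$ is at most $k2^{b+1-m}\le2$, so the system is $2$-Lipschitz. If $z$ is an orbit, then
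\[
|z_{j,m}-2^{m-1}G_{j,1}(z)|\le 2^{m-1}+\dots+2+1<2^m .
\]
Multiplying by $\tau/2^{m+1}$ and clipping gives $|a_j(z)-f_j(a_{<j}(z))|\le\tau/2$. Hence $a(z)$ is a $\tau$-transcript. The rest of the proof is that of Theorem~\ref{thm:main}, applied to $G$ with $\lambda=2$.
\end{proof}

Over a finite domain, one application of the list reduction is enough.

\begin{theorem}\label{thm:finite}
If $X$ is finite, then Theorem~\ref{thm:main} holds with $n=\poly(k,\Lambda,1/\tau,\log|X|)\cdot\log(2/\delta)$. The simulation contains a fixed string of polynomial length that depends on $A$ and $\tau$ but not on $\DD$.
\end{theorem}

\begin{proof}
Let $\GG$ be the family of the systems~\eqref{eq:scaled}. We construct a selector for $\GG$ with polynomial parameters.

For $\omega\in\{0,\frac1{2k},\dots,\frac{2k-1}{2k}\}^k$, define an orbit $z=z_\omega(g)$ and its \emph{margin} $e_\omega(g)$ by
\[
v_j=g_j(z_{<j}),\qquad z_j=\lfloor v_j+\omega_j\rfloor,\qquad e_\omega(g)=\min_j\dist(v_j+\omega_j,\Z).
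\]
If $g'$ is within $\eta$ of $g$ at the $k$ points evaluated in this run, then
\begin{equation}\label{eq:margin}
\norm{e_\omega(g)\one_{z_\omega(g)}-e_\omega(g')\one_{z_\omega(g')}}_1\le\eta .
\end{equation}
Indeed, if the two orbits coincide, their margins differ by at most $\eta$. Otherwise, at the first coordinate where they differ, an integer lies between $v_j+\omega_j$ and $v'_j+\omega_j$. The margins then sum to at most $\eta$.

Fix $g$ and choose $\omega$ uniformly. Given $\omega_{<j}$, at most one of the $2k$ values of $\omega_j$ puts $v_j+\omega_j$ at distance less than $1/(4k)$ from $\Z$. So $e_\omega(g)\ge1/(4k)$ with probability at least $1/2$. For $N$ independent choices $\omega^1,\dots,\omega^N$, Hoeffding's inequality shows that the average margin is at least $1/(16k)$, except with probability $e^{-N/8}$.

On a system of the form~\eqref{eq:scaled}, every run stays in $\{0,\dots,\lceil1/\tau\rceil\}^k$. So all runs together involve at most $k(2+1/\tau)^k$ queries. By Hoeffding's inequality, for some $n_0=O(k^3\tau^{-2}\log(2+1/\tau))$, every $\DD$ has an empirical distribution on $n_0$ points whose system is within $1/(32k)$ of that of $\DD$ on all these queries. There are at most $|X|^{n_0}$ empirical distributions. With $N=\lceil8n_0\ln(2|X|)\rceil$, a union bound lets us fix $\omega^1,\dots,\omega^N$ with average margin at least $1/(16k)$ for all of them. By~\eqref{eq:margin}, the average margin is then at least $1/(32k)$ for every $g\in\GG$.

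Let $\mu(g)$ be the normalization of $\sum_i e_{\omega^i}(g)\one_{z_{\omega^i}(g)}$, or $\one_0$ if this sum vanishes. By~\eqref{eq:normalize} and~\eqref{eq:margin}, $\mu$ is an $(N,64k)$-selector for $\GG$. (When the sum for $g'$ vanishes, the right side of~\eqref{eq:normalize} is $2$, so the bound still holds.) Lemma~\ref{lem:reduce} gives a $(k+1,\poly(k,\Lambda,N))$-selector that uses $(N+1)k$ evaluations. We finish as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Impossibility Results}

A \emph{query tree} is a rooted tree in which each internal node has one or two children. Each internal node carries a query, which may depend on the answers at its ancestors. At a node with two children, the run goes right if the answer is at least $1/2$, and left otherwise. A $\tau$-transcript is the sequence of answers along such a run, each within $\tau$ of the mean of its query. The tree is Lipschitz if each mean is a Lipschitz function defined for all values of the ancestors' answers, with a constant independent of $\DD$.

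We use the Poincar\'e--Miranda theorem (see~\cite{Kul97}). It states that a continuous map $\Phi:[0,1]^M\to\R^M$ has a zero if, for each $v$, we have $\Phi_v(p)\le0$ whenever $p_v=0$, and $\Phi_v(p)\ge0$ whenever $p_v=1$.

\begin{theorem}\label{thm:tree}
Fix a tree with $M$ internal nodes, and let $\tau<1/2$.
\begin{enumerate}
\item With any Lipschitz queries, the tree has an $(M+1)$-list replicable simulation.
\item Let $X=\{0,1\}^M$, let $\DD$ range over product distributions, and let node $v$ query the $v$-th bit. For all sufficiently small $\delta$ there is no $M$-list replicable simulation, whatever the sample size.
\item For the complete binary tree of depth $k$ with these queries, and every $\delta$, the list complexity is at least $(1-\delta)2^k$ and the certificate complexity is at least $k+\log(1-\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), apply Theorem~\ref{thm:main} to the algorithm that asks all $M$ queries, ancestors first. Then keep the path that the answers select.

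For the lower bounds, fix a simulation $B$, and let $p\in[0,1]^M$ be the vector of biases. The \emph{pattern} of a run is its path, together with one bit for each internal node on it, equal to $1$ if the answer there is at least $1/2$. Let $\Omega$ be the finite set of patterns. The probability $P_p(\pi)$ that $B$ outputs a run with pattern $\pi$ is a polynomial in $p$. Define
\[
\nu_p(\pi)=P_p(\pi)\prod_{v:\,\pi_v=1}\min\Big\{1,\frac{p_v}{1/2-\tau}\Big\}\prod_{v:\,\pi_v=0}\min\Big\{1,\frac{1-p_v}{1/2-\tau}\Big\}.
\]
This is continuous in $p$. We have $\nu_p(\pi)\le P_p(\pi)$, with equality if $\pi$ is the pattern of a $\tau$-transcript for $p$.

Let $\Omega_v$ be the set of patterns that pass through $v$, and $\Omega^1_v$ the set of those that also have $\pi_v=1$. If $p_v=0$ then $\nu_p(\Omega_v^1)=0$, and if $p_v=1$ then $\nu_p(\Omega^1_v)=\nu_p(\Omega_v)$. So for any $\theta\in(0,1)^M$, the Poincar\'e--Miranda theorem gives a $p$ such that $\nu=\nu_p$ satisfies
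\begin{equation}\label{eq:balance}
\nu(\Omega^1_v)=\theta_v\,\nu(\Omega_v)\qquad\text{for every internal node }v.
\end{equation}

For (3), take every $\theta_v=1/2$. Then $\nu_p$ is the same on all $2^k$ patterns, so every $\tau$-transcript is output with probability at most $2^{-k}$. This gives the list bound. An $\ell$-certificate simulation, run with a uniform certificate, outputs some $\tau$-transcript with probability at least $(1-\delta)2^{-\ell}$. This gives the certificate bound.

For (2), let $V_\theta$ be the compact set of nonnegative vectors on $\Omega$ that satisfy~\eqref{eq:balance} and have total mass in $[1/2,1]$. By induction from the root, every $\nu\in V_\theta$ has $\nu(\Omega_v)>0$ for all $v$. Thus $\theta=(\nu(\Omega^1_v)/\nu(\Omega_v))_v$, and these ratios do not change when $\nu$ is rescaled. On the probability vectors supported in a fixed set of at most $M$ patterns, the ratios are rational functions of at most $M-1$ variables. Their image in $\R^M$ therefore has measure zero. Choose $\theta$ outside these finitely many images.

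Every $\nu\in V_\theta$ now has at least $M+1$ positive entries. By compactness, its $(M+1)$-st largest entry is at least some $\delta_0>0$ that depends only on the tree. Suppose that $B$ is $M$-list replicable with $\delta<\min\{\delta_0,1/2\}$. Then $\nu_p$ has mass at least $1-\delta$, so $\nu_p\in V_\theta$. Hence some pattern that occurs nowhere in the list is output with probability at least $\delta_0>\delta$, a contradiction.
\end{proof}

Our simulations evaluate later queries before they fix earlier answers. The next result shows why. An \emph{online rule} receives, for $j=1,\dots,k$ in turn, a value $\hat v_j$ within $\eta$ of $g_j(a_{<j})$. It must respond with a number $a_j$ that is determined by $\hat v_1,\dots,\hat v_j$ and satisfies $|a_j-\hat v_j|\le1$.

\begin{theorem}\label{thm:online}
Let $1/\eta$ be a positive integer and $m=\lceil\log(25/\eta)\rceil+1$. For every online rule there is a $2$-Lipschitz system with $k$ rounds of one coordinate each on which the rule has at least $2^{\lfloor k/m\rfloor}$ possible outputs.
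\end{theorem}

\begin{proof}
Use $\lfloor k/m\rfloor$ blocks of $m$ coordinates, and set any remaining functions to zero. In each block, the first function is defined below. Each of the others doubles the preceding coordinate and is evaluated exactly. After $i$ blocks we maintain $2^i$ possible histories whose answer vectors are pairwise at $\ell_\infty$ distance at least $5$.

Fix one history. Let $\psi(p)$ be the last answer of the next block when its first evaluation returns $p$. Then $|\psi(p)-2^{m-1}p|<2^m$, so $\psi(5)-\psi(0)>2^{m-1}$. Hence some multiple $p$ of $\eta$ in $[0,5-\eta]$ has $\psi(p+\eta)-\psi(p)\ge2^{m-1}\eta/5\ge5$. Let the first function of the block take the value $p$ at the answer vector of this history. Both $p$ and $p+\eta$ are legal evaluations, and they give the two required continuations.

The prescribed values lie in $[0,5]$, at points that are at least $5$ apart. They therefore extend to a $1$-Lipschitz function on the whole space.
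\end{proof}

Thus an online rule with a polynomial list needs error $2^{-\Omega(k/\log k)}$. On the same systems, Theorem~\ref{thm:selector} and Lemma~\ref{lem:extract} give a list of size $k+1$ with error $2^{-O(\log^2k)}$.

\section{Replicability in Optimization and Search}\label{sec:apps}

We first apply the main theorem to gradient descent. No convexity is assumed, so nearby trajectories may separate exponentially fast. The point of the next statement is its sample bound, since rounding at the end gives the same list size at a cost exponential in $T$.

\begin{corollary}
Let $F:\R^d\to\R$ have an $L$-Lipschitz gradient of the form $\nabla F(w)=\E_{x\sim\DD}\nabla f(w;x)$, with $\norm{\nabla f(w;x)}_\infty\le1$, and let $F(0)-\inf F\le H$. For $0<\varepsilon<1$ put $T=\lceil11LH/\varepsilon^2\rceil$. A point $w$ with $\norm{\nabla F(w)}_2\le\varepsilon$ can be found with list complexity $dT+1$ from $n=(2dT)^{O(\log2T)}\varepsilon^{-2}\log(2/\delta)$ samples, and with certificate complexity $\lceil\log(dT/\delta)\rceil$ from $n/\delta^2$ samples.
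\end{corollary}

\begin{proof}
Start at $w_1=0$. In round $t$, ask the $d$ queries $(1+\partial_if(w_t;x))/2$ with tolerance $\tau=\varepsilon/(8\sqrt d)$. The answers give a vector $G_t$ with $\norm{G_t-\nabla F(w_t)}_2\le\varepsilon/4$. Set $w_{t+1}=w_t-G_t/L$. Changing the answers by at most $\alpha$ each moves $w_t$ by at most $2T\sqrt d\,\alpha/L$ in Euclidean norm. So the algorithm is $\lceil T\sqrt d\rceil$-Lipschitz, and Theorem~\ref{thm:main} applies.

From the transcript, output the first $w_t$ with $\norm{G_t}_2\le3\varepsilon/4$. Such a point has gradient of norm at most $\varepsilon$. If there were none, then every $\norm{\nabla F(w_t)}_2$ would exceed $\varepsilon/2$, and smoothness would give
\[
F(w_t)-F(w_{t+1})\ge\frac{\norm{\nabla F(w_t)}_2^2-\norm{G_t-\nabla F(w_t)}_2^2}{2L}>\frac{3\varepsilon^2}{32L}
\]
for all $t\le T$. The total decrease would exceed $H$.
\end{proof}

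Goldreich~\cite{Gol19} showed that $k$ non-adaptive approximations can be computed with $k+1$ possible outputs. Since our construction is explicit, it gives an adaptive counterpart that needs no advice and no derandomization assumption.

\begin{corollary}
Suppose that, on inputs of length $N$, a search problem is solved by a deterministic polynomial-time algorithm that adaptively asks for the acceptance probabilities of Boolean circuits, to within $\tau\ge1/\poly(N)$. If this algorithm is $\poly(N)$-continuous, then the problem has a randomized algorithm with running time $N^{O(\log N)}$ and list complexity $\poly(N)$. For $\delta\ge1/\poly(N)$, it also has one with the same running time and certificate complexity $O(\log N)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:continuous} with $\DD$ uniform on the inputs of the circuits. The simulation generates its own samples, and it runs the given algorithm only on answers that are multiples of $2^{-b}$.
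\end{proof}

\section{Conclusions}

The worst-case list complexity of a Lipschitz query tree is its number of query nodes plus one. In particular, adaptivity without branching leaves the list and certificate bounds of non-adaptive queries unchanged, and these bounds are attained at quasi-polynomial cost. The main question left open is whether the cost can be made polynomial over arbitrary domains. Each level of our recursion loses a polynomial factor in precision, and we know of no superpolynomial lower bound. It would also be interesting to construct the fixed string of Theorem~\ref{thm:finite} efficiently, and to decide whether the list in Theorem~\ref{thm:continuous} must grow with $b$ at this sample size.

\begin{thebibliography}{CLMP25}

\bibitem[AJJ+22]{AJJ22} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli and G.~Shamir. Reproducibility in optimization: Theoretical framework and limits. In \emph{NeurIPS}, 2022.

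\bibitem[BBE+26]{BBE26} K.~Banihashem, M.~Bateni, H.~Esfandiari, S.~Goudarzi and M.~Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

\bibitem[CBPV26]{CBPV26} M.~Chen, A.~Bastan, A.~Pavan and N.~V.~Vinodchandran. The price of list replicability: Tight bounds for bias estimation. arXiv:2611.04532, 2026.

\bibitem[CLMP25]{CLMP25} J.~Cook, J.~Li, I.~Mertz and E.~Pyne. The structure of catalytic space: Capturing randomness and time via compression. In \emph{STOC}, 2025.

\bibitem[CMY23]{CMY23} Z.~Chase, S.~Moran and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[DPVV23]{DPVV23} P.~Dixon, A.~Pavan, J.~Vander~Woude and N.~V.~Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.

\bibitem[GL19]{GL19} O.~Grossman and Y.~P.~Liu. Reproducibility and pseudo-determinism in log-space. In \emph{SODA}, 2019.

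\bibitem[Gol19]{Gol19} O.~Goldreich. Multi-pseudodeterministic algorithms. \emph{Electronic Colloquium on Computational Complexity}, 2019.

\bibitem[HK18]{HK18} W.~M.~Hoza and A.~R.~Klivans. Preserving randomness for adaptive algorithms. In \emph{RANDOM}, 2018.

\bibitem[HM25]{HM25} M.~Hopkins and S.~Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Kul97]{Kul97} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104(6), 1997.

\bibitem[New91]{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2), 1991.

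\bibitem[SZ99]{SZ99} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 58(2), 1999.

\bibitem[VDP+22]{VDP22} J.~Vander~Woude, P.~Dixon, A.~Pavan, J.~Radcliffe and N.~V.~Vinodchandran. Geometry of rounding. arXiv:2211.02694, 2022.

\end{thebibliography}

\end{document}
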